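# On counting job rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonnegative $n\times n$ matrix $A$, let $p_k$ be the sum of the permanents of its $k\times k$ principal submatrices. Finding $p_k$ is the counting form of the job rotation problem. We prove two theorems that hold uniformly for all *symmetric* nonnegative $A$.

First, $\max(p_k,\sqrt{p_{k-1}p_{k+1}})$ is within a factor $16n^2$ of the least log-concave majorant of $(p_k)$. This gives a fully polynomial randomized approximation scheme for every $p_k$ if the graph of $A$ is bipartite, and for at least one of any two consecutive coefficients otherwise.

Second, the size of a random rotation differs from its mean by $\delta n$ or more with probability at most $2e^{-c(\delta)n}$. Hence the density of spatial random permutations has no jump, as a function of the fugacity, on any sequence of undirected graphs.

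Both theorems extend to squared hafnians and to hard-core bosons with nonnegative hopping amplitudes.

Keywords: principal submatrix, permanental polynomial, job rotation problem, approximate counting, spatial random permutations.

AMS-classification: 15A15, 05C31, 68W20, 82B20

## 1 Introduction

The permanent arises from the assignment problem when we add up all assignments instead of selecting the best one. It is hard to compute exactly, but for nonnegative matrices it has a *fully polynomial randomized approximation scheme* (FPRAS) [12]. This is an algorithm that achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

In the *job rotation problem* of Butkovič and Lewis [6], exactly $k$ out of $n$ employees exchange their jobs, and one seeks the best such exchange. For symmetric patterns of permitted moves they showed that the feasible sizes have almost no gaps: every even $k$ up to the largest feasible size occurs. We study the quantitative questions behind this result. How are the rotations distributed among the sizes? Can those of a prescribed size be counted, or drawn at random?

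Let $N=\{1,\dots,n\}$ and let $A=(a_{ij})$ be a nonnegative matrix of order $n$. A *rotation* of size $k$ is a permutation $\pi$ of a $k$-element set $S\subseteq N$, and its weight is $\prod_{i\in S}a_{i,\pi(i)}$. With $A(S)$ denoting a principal submatrix, put

$$p(S)=\operatorname{per}A(S),\qquad p_k=\sum_{|S|=k}p(S),\qquad P(t)=\sum_k p_kt^k=\operatorname{per}(I+tA).$$

Up to signs and order, the $p_k$ are the coefficients of the *permanental polynomial* [16]. Let $(\hat p_k)$ be the least log-concave majorant of $(p_k)$, so that $\log\hat p_k$ is the upper concave envelope of $\log p_k$. Finally, let

$$r_k=\max\left(p_k,\sqrt{p_{k-1}p_{k+1}}\right).$$

For a directed cycle we have $P(t)=1+t^n$, so no regularity can be expected in general. For every symmetric nonnegative $A$ we prove the following.

1. $\hat p_k/(16n^2)\le r_k\le\hat p_k$ for all $k$ (Corollary 5).
2. If $A$ is rational and its graph is bipartite, every $p_k$ has an FPRAS, and rotations of any feasible size can be sampled in polynomial time. Without bipartiteness, at least one of any two consecutive coefficients is approximated (Corollary 8).
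3. If $S$ is drawn with probability proportional to $p(S)$, then $|S|$ differs from its mean by $\delta n$ or more with probability at most $2e^{-cn}$. Here $c>0$ depends only on $\delta$ (Theorem 12).

The third statement excludes a jump of the density, that is, a first-order phase transition in the fugacity. It needs no assumption on the geometry of the graph or on the sizes of the weights.

Two limitations should be stated. For non-bipartite symmetric matrices we do not approximate those isolated coefficients that lie far below their neighbours. Also, our proof gives no explicit value of $c$.

Section 2 reviews earlier work. Section 3 proves the coefficient inequality, Section 4 derives the algorithms, and Section 5 proves the concentration theorem. Section 6 applies the results to hard-core bosons.

## 2 A review of earlier work

In the optimisation problem, the essential terms of the characteristic maxpolynomial are found by putting a price on each rotating employee [5]. The counting analogue is to sample rotations with an extra factor $t^{|S|}$. This reaches the size $k$ exactly when $p_k$ is not much smaller than $\hat p_k$, so the difficulty lies in bounding $\hat p_k/p_k$. Kiani and Tavakolipour [14] proved concavity inequalities for the first few max-algebraic coefficients of a symmetric matrix, and conjectured them in general.

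If all $k\times k$ submatrices are admitted, and not only the principal ones, then one counts matchings with $k$ edges. Their generating polynomial has only real zeros by the theorem of Heilmann and Lieb [10]. Log-concavity and concentration follow, and an FPRAS is given in [9]. This route is not available for principal submatrices.

**Example 1.** For the adjacency matrix of $K_{3,3}$ we have $P(t)=1+9s+36s^2+36s^3$, where $s=t^2$. Since $9^2<3\cdot36$, Newton's inequality fails and this cubic has non-real zeros.

When $A$ is the adjacency matrix of a lattice, $P(t)$ is the partition function of nearest-neighbour *spatial random permutations* [3]. In dimension at least three this model has long-range order in the fully packed limit [19]. The closest analogue of our continuity theorem that we know is Raoufi's theorem for the ferromagnetic Ising model on amenable transitive graphs [18]. It is proved by different methods.

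A related family of weights is $\operatorname{haf}(A(S))^2$, where the hafnian is the total weight of the perfect matchings on $S$. These weights describe Gaussian boson sampling on graphs. Anand et al. [1] gave a polynomial-time sampler for them when the size of $S$ is not prescribed. Bravyi and Gosset [4] gave an FPRAS for the quantum XY ferromagnet, again without a prescribed particle number. Prescribing the size is a real restriction: for the ferromagnetic Ising model it makes approximate counting NP-hard [7].

Our algorithms use one external result. The weight $w(X)$ of a matching $X$ is the product of its edge weights.

**Theorem 2.** Let a graph with positive rational edge weights have a perfect matching. The total weight of its perfect matchings has an FPRAS. A perfect matching can be sampled in proportion to its weight, within total variation distance $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

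For bipartite graphs this is [12]. For general graphs it follows from the recent preprint [17] (see also [15]), by the standard reductions from weighted to unweighted counting and from sampling to counting [13]. Only part 3 of Corollary 8 uses the non-bipartite case.

## 3 Coefficient inequalities for symmetric matrices

It is convenient to treat permanents and squared hafnians together. Let $\Gamma$ be a loopless multigraph with positive edge weights and at least one perfect matching. Suppose it has $n$ disjoint distinguished edges $e_v=vv'$, $v\in N$, each of weight 1. We call them *idle edges* and their ends *terminals*. Let $\Gamma^\circ$ be $\Gamma$ with the idle edges deleted.

We call $\Gamma$ a *mirror graph of order* $n$ if $\Gamma^\circ$ has a weight-preserving automorphism interchanging $v$ and $v'$ for all $v\in N$, and at least one of the following holds:

- **(B)** $\Gamma$ is bipartite.
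- **(D)** $\Gamma^\circ$ is the disjoint union of two graphs interchanged by the automorphism, one containing all $v$ and the other all $v'$.

For $U,V\subseteq N$, let $z(U,V)$ be the total weight of the matchings of $\Gamma^\circ$ that cover all non-terminals and exactly the terminals in $U\cup V'$. The automorphism gives $z(U,V)=z(V,U)$. Put $p(S)=z(S,S)$, and define $p_k$, $\hat p_k$, $r_k$ and $P(t)$ as before. For a perfect matching $X$ of $\Gamma$, let $S(X)=\{v:e_v\notin X\}$, and call $|S(X)|$ the *size* of $X$. Thus $p_k$ is the total weight of the perfect matchings of size $k$.

A symmetric nonnegative matrix gives two mirror graphs without non-terminals. Joining $u$ to $v'$ with weight $a_{uv}$ gives one of type (B), with $p(S)=\operatorname{per}A(S)$. Joining $u$ to $v$ and $u'$ to $v'$ with weight $a_{uv}$, for $u\ne v$, gives one of type (D), with $p(S)=\operatorname{haf}(A(S))^2$. Edges of weight zero are omitted.

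Symmetry enters our two main theorems only through the next lemma. In case (D), with two unmatched terminals, the same idea appears in [1, Lemma 4.2].

**Lemma 3.** In a mirror graph, for all $U,V\subseteq N$,

$$z(U,V)^2\le\sum_{U\cap V\subseteq L\subseteq U\cup V}p(L)\,p(L\triangle U\triangle V).$$

In particular, $z(U,V)\le\sum_{U\cap V\subseteq L\subseteq U\cup V}p(L)$.

*Proof.* In case (D) the weights factor over the two halves, and $z(U,V)^2=p(U)p(V)$.

In case (B), take $X$ counted by $z(U,V)$ and $Y$ counted by $z(V,U)$. To their multiset union add $e_v$ once for $v\in U\triangle V$ and twice for $v\notin U\cup V$. The result $H$ is 2-regular and bipartite, so it consists of doubled edges and even cycles.

Let $q$ be the number of these cycles that contain no idle edge. On every other cycle, the division into $X$ and $Y$ is determined by $U$ and $V$. Hence at most $2^q$ pairs $(X,Y)$ give $H$. On the other hand, $H$ splits into an ordered pair of perfect matchings of $\Gamma$ in at least $2^q$ ways. Each such pair has weight $w(X)w(Y)$ and is counted on the right-hand side. Summing over $H$ proves the first inequality.

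The second follows because the right-hand side of the first is at most $(\sum_Lp(L))^2$. □

To *switch* a path or cycle of $X\triangle Y$ means to move its $X$-edges to $Y$ and its $Y$-edges to $X$. This preserves $w(X)w(Y)$. The next proof adapts the canonical-path encoding of Jerrum and Sinclair [11], stopping only at idle edges.

**Theorem 4.** In a mirror graph of order $n$, if $k<j<l$ then

$$p_kp_l\le16n^2\,r_j\,r_{k+l-j}.$$

*Proof.* Put $j^*=k+l-j$, and fix an ordering of the cycles of $\Gamma$. Let $X$ and $Y$ be perfect matchings of sizes $k$ and $l$. Give an idle edge of $X\triangle Y$ the sign $+1$ if it lies in $X$ and $-1$ otherwise. The signs add up to $l-k$, and switching a cycle increases the size of $X$ by the sum of its signs.

Go through the cycles of $X\triangle Y$ in order, and let $C$ be the first at which the running total is at least $j-k$. Switch all earlier cycles. The first matching now has size $j-d$, where $1\le d\le s$ and $s$ is the sum of the signs on $C$.

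*Case 1: $d=s$.* Switch $C$ too. We obtain perfect matchings of sizes $j$ and $j^*$. The original pair can be recovered once $C$ is known, and $C$ contains an idle edge. So the pairs in this case have total weight at most $np_jp_{j^*}$.

*Case 2: $d<s$.* Walk once around $C$, adding up the signs. Let $e_u$ and $e_v$ be the idle edges at which the sum first equals $1$ and $d+1$. Both lie in $X$, and the signs strictly between them add up to $d-1$. Delete $e_u$ and $e_v$, and switch the path traversed between them. Call the result $(X',Y')$.

This map is injective. Indeed, the uncovered vertices determine $\{u,v\}$ and therefore $C$. Of the two paths in $X'\triangle Y'$, the switched one is the one whose end edges lie in $X'$.

Without its idle edges, $X'$ is counted by some $z(U,V)$ with $U\triangle V=\{u,v\}$ and $|U\cap V|=j-1$. Writing $L=U\cap V$, Lemma 3 gives

$$z(U,V)\le\sqrt2\left(\sqrt{p(L)\,p(L\cup\{u,v\})}+\sqrt{p(L\cup\{u\})\,p(L\cup\{v\})}\right).$$

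Fix $\{u,v\}$ and one of the four possibilities for $U\cap\{u,v\}$. By the Cauchy–Schwarz inequality, the sum over $L$ is at most

$$\sqrt2\left(\sqrt{p_{j-1}p_{j+1}}+p_j\right)\le2\sqrt2\,r_j.$$

The matching $Y'$ covers the opposite ends of $e_u$ and $e_v$, and the same bound applies to it with $j^*$ in place of $j$. So the pairs in this case have total weight at most $32\binom n2r_jr_{j^*}$.

Since $n+32\binom n2\le16n^2$, the theorem follows. □

**Corollary 5.** In a mirror graph of order $n$, the following hold for all $j$.

1. $\hat p_j/(16n^2)\le r_j\le\hat p_j$.
2. Either $p_j\ge\hat p_j/(16n^2)$, or both $p_{j-1}\ge\hat p_{j-1}/(256n^4)$ and $p_{j+1}\ge\hat p_{j+1}/(256n^4)$.
3. If all feasible sizes have the same parity as $j$, then $p_j\ge\hat p_j/(16n^2)$.

*Proof.* Log-concavity gives $r_j\le\hat p_j$. Suppose $p_j<\hat p_j$, and let $k<j<l$ be the adjacent vertices of the envelope. Then

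$$\hat p_j\,\hat p_{k+l-j}=p_kp_l\le16n^2\,r_j\,\hat p_{k+l-j},$$

which proves part 1. If the first alternative of part 2 fails, then

$$256n^4\,p_{j-1}p_{j+1}\ge\hat p_j^2\ge\hat p_{j-1}\hat p_{j+1}>0,$$

and the second alternative follows from $p_{j\pm1}\le\hat p_{j\pm1}$. In part 3 we have $r_j=p_j$. □

Part 3 applies to all mirror graphs of type (D), and to symmetric matrices whose graph is bipartite.

**Example 6.** Some power of $n$ is necessary in Theorem 4. For the squared hafnians of $K_n$,

$$p_{2k}=n(n-1)\cdots(n-2k+1)\binom{2k}{k}4^{-k}.$$

With $k=\lfloor\sqrt n\rfloor$, the ratio $p_0p_{4k}/p_{2k}^2$ is of order $n^{1/4}$.

**Remark.** Let $(b_{ij})$ be symmetric over $\mathbb R\cup\{-\infty\}$. Put $a_{ij}=x^{b_{ij}}$ and let $x\to\infty$. Corollary 5 shows that, of any two consecutive sizes up to the largest feasible one, at least one has its optimal job rotation value on the concave envelope. This gives the inequalities of [14, Conjecture 6.1].

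## 4 Approximate counting for symmetric matrices

### 4.1 Matrices with rational entries

Let $\Gamma$ have rational weights. From the input we can compute an integer $L$, bounded by a polynomial in the input size, such that every nonzero $p_j$ lies in $[2^{-L},2^L]$. Giving each idle edge the weight $1/t$ turns the total weight of the perfect matchings into $t^{-n}P(t)$. Theorem 2 therefore supplies Steps 1 and 3 of the algorithm in Figure 1.

> **Algorithm COUNTROTATIONS**
>
> **Input:** A mirror graph $\Gamma$, an integer $k$ and $\varepsilon\in(0,1)$.
>
> **Output:** An estimate of $p_k$.
>
> 1. For each $t=(1+1/n)^i$ with $|i|\le2nL$, find an estimate $\tilde P(t)$ of $P(t)$ with relative error at most $\varepsilon/4$.
> 2. Choose the value of $t$ that minimises $\tilde P(t)t^{-k}$.
> 3. Sample perfect matchings $X$ in proportion to $w(X)t^{|S(X)|}$. Let $q$ be the fraction of size $k$, using enough samples to estimate its probability within $\varepsilon/(10(n+1))$.
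> 4. Return $q\,\tilde P(t)t^{-k}$.

Figure 1: An algorithm for counting rotations of a given size.

**Theorem 7.** COUNTROTATIONS runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $3/4$, its error is at most $\varepsilon\hat p_k$. If $p_k=0$, it returns $0$.

*Proof.* The last statement is clear, so let $p_k>0$. By repetition we may assume that all the estimates meet their error bounds. Step 3 needs $O(n^2/\varepsilon^2)$ samples.

A supporting line of the envelope at $k$ gives $t_0\in[2^{-2L},2^{2L}]$ with $p_jt_0^{j-k}\le\hat p_k$ for all $j$. At the nearest value of $t$ in Step 1 we have $P(t)t^{-k}\le e(n+1)\hat p_k$. The value chosen in Step 2 therefore satisfies

$$P(t)t^{-k}\le5(n+1)\hat p_k.\tag{1}$$

The probability estimated in Step 3 is $p_kt^k/P(t)$. So the final error is at most $\frac14\varepsilon p_k+\frac58\varepsilon\hat p_k\le\varepsilon\hat p_k$. □

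**Corollary 8.** Let $A$ be symmetric, nonnegative and rational.

1. In polynomial time we can estimate all $p_k$ so that, with probability at least $3/4$, one or both of any two consecutive estimates have relative error at most $\varepsilon$.
2. If the graph of $A$ is bipartite, there is an FPRAS for $p_k$ with $k$ part of the input. Rotations of any feasible size can be sampled in proportion to their weights, within total variation distance $\varepsilon$, in polynomial time.
3. For every such $A$, bipartite or not, the conclusions of part 2 hold for $k$-element sets $S$ with weights $\operatorname{haf}(A(S))^2$. This part uses [17].

*Proof.* Run the algorithm with $\varepsilon/(256n^4)$ in place of $\varepsilon$, amplify its success probability, and apply Corollary 5. In parts 2 and 3, (1) shows that a feasible size has probability at least $1/(80n^2(n+1))$ in Step 3. So rejection sampling takes polynomial time. □

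### 4.2 Matrices over $\{0,1\}$

Let $k_{\max}$ be the largest feasible size. The second part of the next theorem is a counting version of [6, Theorem 5].

**Theorem 9.** For symmetric matrices over $\{0,1\}$ there is an FPRAS for

1. the number $p_0+\dots+p_k$ of rotations of size at most $k$, for every $k$, and
2. the number $p_k$, for every even $k\le(1-\gamma)k_{\max}$, where $\gamma>0$ is fixed.

*Proof.* We have $p_0=1$ and $p_j\le n^j$. Hence $\hat p_j\le n^j$ and, by log-concavity, $\hat p_j\le n\hat p_{j-1}$. Corollary 5 now gives $\hat p_j\le16n^2p_j+256n^5p_{j-1}$. Summing over $j\le k$ and applying Theorem 7 proves part 1.

For part 2 we first show that $p_{k+1}\le n^2p_k$ when $k$ is even. A rotation on a set $S$ of odd size has an odd cycle. Choose an arc $(u,v)$ on such a cycle, allowing $u=v$. Let $Q$ be the family of the other odd cycles, and let $U$ be the part of $S$ that $Q$ does not cover.

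Deleting the arc leaves on $U$ a path of even length from $v$ to $u$, together with even cycles. Taking alternate edges identifies such configurations with pairs of perfect matchings of $U-u$ and $U-v$. Their number is therefore at most

$$\tfrac12\left(\operatorname{haf}(A(U-u))^2+\operatorname{haf}(A(U-v))^2\right).$$

A squared hafnian counts the rotations all of whose cycles are even. Summing over $Q$, $u$ and $v$ thus gives $p(S)\le|S|\sum_{u\in S}p(S-u)$. Summing over $S$ proves the claim.

Now suppose $p_k<\hat p_k/(16n^2)$. Log-concavity and $\hat p_{k_{\max}}\ge1$ give

$$\hat p_{k+1}/\hat p_k\ge\hat p_k^{-1/(k_{\max}-k)}\ge n^{-1/\gamma}.$$

By the claim and Corollary 5, $p_k\ge p_{k+1}/n^2\ge\hat p_k/(256n^{6+1/\gamma})$. So in all cases $\hat p_k/p_k$ is polynomially bounded, and Theorem 7 applies. □

## 5 Concentration for symmetric matrices

For a mirror graph, let $Z=P(1)$ and $\mathbb P(X)=w(X)/Z$. Let $\mu(S)=p(S)/Z$ be the law of $S(X)$. We identify subsets of $N$ with vectors in $\{0,1\}^n$, and use the Euclidean inner product and norm.

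The plan is as follows. If concentration fails, there are two phases with different means. We draw one matching from each, cut their alternating cycles at about $m$ random idle edges, and switch every second piece. Lemma 3 shows that the two resulting sets share only $O(m)$ information. However, switching preserves their overlap, and this forces the shared information to locate a fixed proportion of the cuts accurately. That requires more than $O(m)$ information. The last step is related to Landau's entropy argument against phase coexistence in one dimension.

All random variables take finitely many values, and logarithms are natural. We write $H$ for entropy, $\mathrm I$ for mutual information, $\mathrm{KL}$ for relative entropy and $\mathcal L$ for the law. Besides the chain rule and data processing [8], we use the standard relations

$$\mathbb E\,\mathrm{KL}(\mathcal L(\xi\mid W)\,\|\,\lambda)=\mathrm{KL}(\mathcal L(\xi)\,\|\,\lambda)+\mathrm I(\xi;W),\tag{2}$$

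$$\mathbb E_\nu g\le\mathrm{KL}(\nu\,\|\,\lambda)+\log\mathbb E_\lambda e^g.\tag{3}$$

We also use two elementary bounds. Mutual information is at most the relative entropy of the joint law with respect to any product law. A random subset of $N$ with expected size at most $\theta n$, where $\theta\le1/2$, has entropy at most $\theta n\log(e/\theta)$.

### 5.1 Switching between idle edges

For perfect matchings $X,Y$, put $S=S(X)$, $T=S(Y)$ and $D=S\triangle T$. The elements of $D$ will be called *points*. They index the idle edges on the cycles of $X\triangle Y$. For $F\subseteq D$, let $\zeta_F$ be the vector that equals $S-T$ on $F$ and is zero elsewhere. Passing from $(S,T)$ to $(S-\zeta_F,T+\zeta_F)$ interchanges the coordinates in $F$, so

$$\langle S-\zeta_F,\,T+\zeta_F\rangle=\langle S,T\rangle.\tag{4}$$

Given $K\subseteq N$, delete the edges $e_v$, $v\in K$, from $X$ and $Y$. The cycles that lose an edge break into paths, at most $|K|$ in total. We call them the *$K$-paths*. A set $F\subseteq D$ is *$K$-admissible* if $F\setminus K$ is the set of points on some collection of $K$-paths.

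**Lemma 10.** Let $(X,Y,K,F)$ have any joint distribution in which $F$ is $K$-admissible. Then there are random sets $\tilde S,\tilde T$ that agree outside $K$ with $S-\zeta_F$ and $T+\zeta_F$, respectively, and satisfy

$$\mathrm I(\tilde S;\tilde T)\le\mathrm{KL}(\mathcal L(X,Y)\,\|\,\mathbb P\otimes\mathbb P)+\mathrm I(K;X,Y)+4\,\mathbb E|K|.$$

*Proof.* Fix $K$, and let $\mu^K$ be the marginal of $\mu$ on $N\setminus K$.

Consider first a reference experiment. Draw $(X,Y)$ from $\mathbb P\otimes\mathbb P$, delete the idle edges indexed by $K$, and switch a uniformly random collection of $K$-paths. The outcome $(X',Y')$ determines the $K$-paths, and for each collection it has at most one preimage. So its probability is at most $w(X')w(Y')/Z^2$.

Let $S_0=\{v\notin K:e_v\notin X'\}$, and define $T_0$ from $Y'$ in the same way. Without its idle edges, $X'$ is counted by one of the $4^{|K|}$ numbers $z(U,V)$ with $U\setminus K=V\setminus K=S_0$. Each of these is at most $Z\mu^K(S_0)$ by Lemma 3. Hence the reference law of $(S_0,T_0)$ is pointwise at most $16^{|K|}\,\mu^K\otimes\mu^K$.

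Now take the actual law of $(X,Y,F)$ given $K$, and switch the $K$-paths that contain points of $F$. Compared with a uniform choice of paths, this choice adds at most $|K|\log2$ to the relative entropy. By data processing,

$$\mathrm{KL}(\mathcal L(S_0,T_0\mid K)\,\|\,\mu^K\otimes\mu^K)\le\mathrm{KL}(\mathcal L(X,Y\mid K)\,\|\,\mathbb P\otimes\mathbb P)+|K|\log32.$$

Extend $S_0$ and $T_0$ to $\tilde S$ and $\tilde T$ by drawing the coordinates in $K$ from the conditional laws of $\mu$, independently for the two sets. The left-hand side then equals $\mathrm{KL}(\mathcal L(\tilde S,\tilde T\mid K)\,\|\,\mu\otimes\mu)$. Average over $K$, apply (2) to both sides, and use $\log32<4$. □

### 5.2 Conditioning on little information

From now on, all objects belong to a sequence along which $n\to\infty$. The next lemma is an energy-increment argument of the kind used in [2] and [20].

**Lemma 11.**

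1. Let $\lambda$ be a law on $\{0,1\}^n$. Along a subsequence there are laws $\nu$ with $\mathrm{KL}(\nu\|\lambda)=o(n)$ and the following property. If $S\sim\nu$ and $\mathrm I(S;W)=o(n)$, then $\mathbb E\|\mathbb E[S\mid W]-\mathbb ES\|^2=o(n)$.
2. Let $d$ be fixed, and let $\xi=(\xi_1,\dots,\xi_d)$ be random vectors in $\{0,\pm1\}^n$. Along a subsequence there is $W$ with $\mathrm I(\xi;W)=o(n)$ such that, whenever $\mathrm I(\xi_i;\xi_j)=o(n)$,
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\big\langle\mathbb E[\xi_i\mid W],\,\mathbb E[\xi_j\mid W]\big\rangle+o(n).$$

*Proof.* For part 1, let $\Lambda_n(q)$ be the supremum of $\|\mathbb E_\nu S\|^2/n$ subject to $\mathrm{KL}(\nu\|\lambda)\le n/q$. Pass to a subsequence along which $\Lambda_n(q)$ converges for every positive integer $q$. The limits decrease with $q$ to some number $s$. Letting $q$ grow sufficiently slowly, we obtain $\nu$ with $\mathrm{KL}(\nu\|\lambda)=o(n)$ and $\|\mathbb E_\nu S\|^2=sn+o(n)$.

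Suppose $\mathrm I(S;W)=o(n)$. By (2) and Markov's inequality, for each fixed $q$ the law of $S$ given $W$ satisfies the constraint defining $\Lambda_n(q)$ with probability $1-o(1)$. Hence $\mathbb E\|\mathbb E[S\mid W]\|^2\le sn+o(n)$. Subtracting $\|\mathbb ES\|^2$ proves part 1.

For part 2, let $\Lambda_n(q)$ instead be the supremum of $\mathbb E\|\mathbb E[\xi\mid W]\|^2/n$ subject to $\mathrm I(\xi;W)\le n/q$. Choose $W$ by the same diagonal argument. Then $\mathrm I(\xi;W,W')=o(n)$ implies

$$\mathbb E\|\mathbb E[\xi\mid W,W']-\mathbb E[\xi\mid W]\|^2=o(n).$$

Suppose $\mathrm I(\xi_i;\xi_j)=o(n)$. Using fresh randomness, draw $W'$ from the law of $\xi_j$ given $(\xi_i,W)$. Then

$$\mathrm I(\xi;W,W')=\mathrm I(\xi;W)+\mathrm I(\xi_i;\xi_j\mid W)\le2\,\mathrm I(\xi;W)+\mathrm I(\xi_i;\xi_j)=o(n).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\mathbb E[\xi_i\mid W,W'],W'\rangle=\mathbb E\langle\mathbb E[\xi_i\mid W],W'\rangle+o(n).$$

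Since $\mathbb E[W'\mid W]=\mathbb E[\xi_j\mid W]$, part 2 follows. □

### 5.3 The concentration theorem

**Theorem 12.** For every $\delta>0$ there is $c>0$ such that, for every mirror graph of order $n$ and every $f\in[-1,1]^n$,

$$\mu\big(|\langle f,S\rangle-\mathbb E_\mu\langle f,S\rangle|\ge\delta n\big)\le2e^{-cn}.$$

*Proof.* Suppose the statement fails for some $\delta$. Counterexamples for $c=1,\frac12,\frac13,\dots$ form a sequence with $n\to\infty$ along which the probability is $e^{-o(n)}$. Inequalities below are meant for all sufficiently late terms of the sequence.

*Step 1: two phases.* Let $\alpha=\mathbb E_\mu\langle f,S\rangle$. Changing the sign of $f$ if necessary, the event $\langle f,S\rangle\ge\alpha+\delta n$ has probability $e^{-o(n)}$. By Markov's inequality, the event $\langle f,S\rangle\le\alpha+\delta n/2$ has probability at least $\delta/(2+\delta)$. Apply part 1 of Lemma 11 to $\mu$ conditioned on each of these events, obtaining laws $\nu_1$ and $\nu_2$.

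Draw $S\sim\nu_1$ and then $X$ from $\mathbb P$ conditioned on $S(X)=S$. Independently, draw $T\sim\nu_2$ and $Y$ in the same way. Then

$$\Delta:=\mathrm{KL}(\mathcal L(X,Y)\,\|\,\mathbb P\otimes\mathbb P)=o(n).$$

Put $\bar S=\mathbb ES$, $\bar T=\mathbb ET$ and $b=\bar S-\bar T$. Since $\langle f,b\rangle\ge\delta n/2$, we have $\|b\|^2\ge\beta n$, where $\beta=\delta^2/4$.

For $F\subseteq D$ define $\omega(F)=\langle b,\zeta_F\rangle$. The function $\omega$ is additive, each point contributes at most 1 in absolute value, and $\mathbb E\omega(D)=\|b\|^2$.

*Step 2: blocks.* Choose integers $\ell\to\infty$ with $\ell^2(\Delta+1)=o(n)$, and put $m=n/\ell$. Call a cycle of $X\triangle Y$ *long* if it has at least $\ell^2$ points. Let $D_0$ be the set of points on the other cycles.

Under $\mathbb P\otimes\mathbb P$, given the multiset union of $X$ and $Y$, each cycle is divided between them in one of two ways, uniformly and independently. So under that law $\log\mathbb Ee^{s\omega(D_0)}\le s^2\ell^2n/2$ for all $s$. By (3), under our law,

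$$\mathbb E\omega(D_0)\le\sqrt{2\Delta\ell^2n}=o(n).$$

By a fixed rule, list the points of each long cycle in cyclic order. Divide each list into consecutive *blocks* $B$ with $\ell\le|B|<2\ell$. There are at most $m$ blocks, and

$$\mathbb E\sum_B\omega(B)\ge\beta n-o(n).\tag{5}$$

Let $K_0$ be the set of first points of the lists, and $K_1\supseteq K_0$ the set of first points of the blocks. Then $|K_0|\le n/\ell^2$ and $|K_1|\le m$.

*Step 3: random cuts.* Form $R\subseteq N$ by including each element with probability $1/\ell$, independently of everything else. Let $F$ consist of those points $v$ on long cycles whose list, up to and including $v$, contains an odd number of elements of $R$. Then $F$ is $(R\cup K_0)$-admissible. Since $R$ is independent of $(X,Y)$,

$$\mathrm I(R\cup K_0;X,Y)\le H(K_0)\le m.$$

Lemma 10 therefore gives sets $\tilde S,\tilde T$ with $\mathrm I(\tilde S;\tilde T)\le\Delta+m+8m\le10m$.

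Put $\Theta=(X,Y,R,\tilde S,\tilde T)$. We construct a second copy $\Theta^*$, marking all its parts with a star. Given $\Theta$, draw $\tilde T^*$ afresh from the law of $\tilde T$ given $\tilde S$. Then draw the rest of $\Theta^*$ from the law of $\Theta$ conditioned on its last component being $\tilde T^*$.

Thus $\Theta^*$ has the law of $\Theta$, and $(\tilde S,\tilde T^*)$ has the law of $(\tilde S,\tilde T)$. By data processing,

$$\mathrm I(\Theta;\Theta^*)\le10m.\tag{6}$$

Write $\zeta^*$ for the vector $\zeta_F$ of the second copy. For each block $B$ of the first copy put

$$y(B)=\langle\zeta_B,\zeta^*\rangle.$$

This number is determined by $X$, $Y$ and $\Theta^*$.

*Step 4: the second copy predicts the cuts.* We prove that

$$\mathbb E\sum_B|y(B)-\omega(F\cap B)|=o(n).\tag{7}$$

Let $G$ be the union of the blocks with $y(B)>\omega(F\cap B)$, and $G'$ the union of the other blocks. Let $Q$ range over the sixteen unions of the disjoint sets

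$$F\cap G,\qquad F\cap G',\qquad G\setminus F,\qquad G'\setminus F.$$

Each $Q$ is $(R\cup K_1)$-admissible. The set $R\cup K_1$ has expected size $o(n)$, and therefore entropy $o(n)$. So Lemma 10 gives sets $\tilde S_Q,\tilde T_Q$ with $\mathrm I(\tilde S_Q;\tilde T_Q)=o(n)$.

Apply part 2 of Lemma 11 to the list consisting of $S,T,S^*,T^*,\tilde S,\tilde S^*,\tilde T^*,\zeta^*$ and all $\zeta_Q,\tilde S_Q,\tilde T_Q$. With the resulting $W$, define the positive semidefinite bilinear form

$$[\xi,\eta]=\mathbb E\big\langle\mathbb E[\xi\mid W],\,\mathbb E[\eta\mid W]\big\rangle.$$

Write $\xi\approx\eta$ if $[\xi-\eta,\xi-\eta]=o(n)$. For vectors with bounded entries, replacing $\xi$ by such an $\eta$ changes the form by $o(n)$.

By the choice of $\nu_1$ and $\nu_2$ we have $S\approx S^*\approx\bar S$ and $T\approx T^*\approx\bar T$. Hence $\tilde S_Q\approx\bar S-\zeta_Q$ and $\tilde T_Q\approx\bar T+\zeta_Q$. The independence of $S$ and $T$, identity (4) and Lemma 11 now give

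$$\langle\bar S,\bar T\rangle=\mathbb E\langle\tilde S_Q,\tilde T_Q\rangle+o(n)=[\bar S-\zeta_Q,\ \bar T+\zeta_Q]+o(n).$$

Expanding the right-hand side yields

$$[\zeta_Q,\zeta_Q]=\mathbb E\omega(Q)+o(n).\tag{8}$$

The pairs $(\tilde S^*,\tilde T^*)$ and $(\tilde S,\tilde T^*)$ both have the law of $(\tilde S,\tilde T)$, and $\mathbb E\zeta^*=\mathbb E\zeta_F$. The same computation for these two pairs gives

$$[\zeta^*,\zeta^*]=\mathbb E\omega(F)+o(n),\qquad[\zeta_F,\zeta^*]=\mathbb E\omega(F)+o(n).$$

Together with (8) for $Q=F$, this shows that $\zeta^*\approx\zeta_F$.

Both $\zeta_Q$ and $\omega(Q)$ are additive in $Q$. So (8) implies $[\zeta_Q,\zeta_{Q'}]=o(n)$ for any two distinct sets $Q,Q'$ among the four displayed above. Consequently $[\zeta_G,\zeta_F]=\mathbb E\omega(F\cap G)+o(n)$.

The vector $\zeta_G$ is determined by $\Theta$ and one further bit per block. By (6), $\mathrm I(\zeta_G;\zeta^*)\le10m+m\log2=o(n)$. Therefore

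$$\mathbb E\sum_{B\subseteq G}y(B)=\mathbb E\langle\zeta_G,\zeta^*\rangle=[\zeta_G,\zeta^*]+o(n)=\mathbb E\omega(F\cap G)+o(n).$$

The same holds for $G'$. Subtracting the two equations proves (7).

*Step 5: the prediction is too accurate.* Call a block *heavy* if $\omega(B)\ge\beta\ell/2$. The other blocks contribute at most $\beta n/2$ to (5), and a heavy block contributes at most $2\ell$. So the expected number of heavy blocks is at least $\beta m/5$.

In a heavy block $B$, for $i=1,\dots,\lfloor\beta\ell/2\rfloor$, let $v_i$ be the first point at which the running sum of $\omega$ along $B$ is at least $i$. The increments are at most 1, so these points are distinct. If $R\cap B=\{v_i\}$, then $F\cap B$ is either the part of $B$ before $v_i$ or the rest of $B$. In that case $\omega(F\cap B)$ is within 1 of $i$ or of $\omega(B)-i$. Given $X$ and $Y$, the event $R\cap B=\{v_i\}$ has probability between $1/(16\ell)$ and $1/\ell$.

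Fix $\varepsilon\in(0,1)$. Call a heavy block *located* if $R\cap B=\{v_i\}$ for some $i$ such that $y(B)$ is within $\varepsilon\ell$ of $i$ or of $\omega(B)-i$. Let $\Xi$ be the number of located blocks.

The expected number of heavy blocks with $R\cap B=\{v_i\}$ for some $i$ is at least $(\beta^2/160-o(1))m$. Each of them that is not located contributes at least $\varepsilon\ell-1$ to the sum in (7), so the expected number of these is $o(m)$. Hence

$$\mathbb E\,\Xi\ge\beta^2m/200.$$

Now compare the actual law of $(R,X,Y,\Theta^*)$ with the law in which $R$ is drawn independently of $(X,Y,\Theta^*)$. By (6), the relative entropy is

$$\mathrm I(R;X,Y,\Theta^*)=\mathrm I(R;\Theta^*\mid X,Y)\le10m.$$

Under the second law, given $(X,Y,\Theta^*)$, the blocks are located independently. Each is located with probability at most $2(2\varepsilon\ell+1)/\ell\le5\varepsilon$. So under that law $\mathbb E\,\varepsilon^{-\Xi}\le6^m$. Applying (3) with $g=\Xi\log(1/\varepsilon)$ gives

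$$\frac{\beta^2}{200}\log\frac1\varepsilon\le10+\log6.$$

This is false for small $\varepsilon$, and the contradiction proves the theorem. □

For real $h$ let $\mu_h(S)=p(S)e^{h|S|}/P(e^h)$, and define the *density*

$$\rho(h)=\frac1n\,\mathbb E_{\mu_h}|S|=\frac1n\frac{d}{dh}\log P(e^h).$$

**Corollary 13.** The densities of all mirror graphs have a common modulus of continuity. In particular, let $A_1,A_2,\dots$ be symmetric nonnegative matrices of orders $n_1,n_2,\dots$, and suppose that

$$\phi(h)=\lim_{i\to\infty}\frac1{n_i}\log\operatorname{per}(I+e^hA_i)$$

exists and is finite for all real $h$. Then $\phi$ is continuously differentiable.

*Proof.* Multiply the weight of each non-idle edge by $e^{h/2}$ for each of its ends that is a terminal. The result is a mirror graph with law $\mu_h$, so Theorem 12 applies to $\mu_h$.

We have $\mu_{h'}\le e^{|h-h'|n}\mu_h$ pointwise. Thus $|h-h'|\le c(\delta)/2$ implies

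$$|\rho(h')-\rho(h)|\le\delta+2e^{-c(\delta)n/2}.$$

This is at most $2\delta$ once $n$ exceeds some $n_0(\delta)$. For smaller $n$, use $0\le\rho'(h)=\operatorname{Var}_{\mu_h}(|S|)/n\le n_0(\delta)$. This proves the first statement, and the second follows from the Arzelà–Ascoli theorem. □

## 6 Hard-core bosons

Let $M=(m_{uv})$ be a real symmetric $n\times n$ matrix with nonnegative off-diagonal entries, and let $\|M\|$ be its largest absolute row sum. Define a matrix $\mathcal H_k$ indexed by the $k$-element subsets of $N$. Its diagonal entry at $S$ is $\sum_{v\in S}m_{vv}$. Its entry at $(S,S-u+v)$ is $m_{uv}$ for $u\in S$, $v\notin S$, and all other entries are zero.

Then $Z_k=\operatorname{tr}e^{\mathcal H_k}$ is the partition function of $k$ hard-core bosons, with the inverse temperature absorbed in $M$. Equivalently, it is the partition function of the spin-$\frac12$ XY ferromagnet at fixed magnetisation.

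**Theorem 14.** For every such $M$, the following hold.

1. $Z_kZ_l\le64n^2Z_jZ_{k+l-j}$ whenever $k<j<l$.
2. If $M$ is rational, a randomized algorithm estimates any $Z_k$ with relative error $\varepsilon$ in time polynomial in the input size, $\|M\|$ and $1/\varepsilon$.
3. The density $\frac1n\frac{d}{dh}\log\sum_kZ_ke^{hk}$ has a modulus of continuity that does not depend on $n$ or $M$.

*Proof.* As in [4], we discretise the exponential and represent the result by matchings. For an integer $q>n\|M\|$, let $C=I+M/(2q)$, which is nonnegative. Let $\Pi_k$ be the symmetric matrix of the permanents of the $k\times k$ submatrices of $C$, and put $\theta=n\|M\|/(2q)$.

Expanding the permanents gives $\Pi_k=I+\mathcal H_k/(2q)+E$. Every absolute row sum of the symmetric matrix $E$ is at most $e^\theta-1-\theta\le\theta^2$. By Weyl's inequality, the eigenvalues of $\Pi_k$ are those of $e^{\mathcal H_k/(2q)}$ up to factors $1+O(\theta^2)$. Hence

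$$\operatorname{tr}\Pi_k^{2q}=Z_k\exp\big(O(n^2\|M\|^2/q)\big).\tag{9}$$

Form a bipartite graph with vertices $x_{v,i}$ and $y_{v,i}$, for $v\in N$ and $1\le i\le q$. Join $x_{u,i}$ to $y_{v,i}$ with weight $c_{uv}$, and join $y_{v,i}$ to $x_{v,i+1}$ with weight 1 for $i<q$. Take the $x_{v,1}$ and the $y_{v,q}$ as terminals. The matchings that cover all non-terminals, the first terminals indexed by $S$ and the last terminals indexed by $T$ have total weight $(\Pi_k^q)_{S,T}$ if $|S|=|T|=k$. There are none if $|S|\ne|T|$.

Join two copies of this graph by idle edges between corresponding terminals. The result is a bipartite mirror graph of order $2n$, with $p_{2k}=\operatorname{tr}\Pi_k^{2q}$ and no feasible odd size.

Parts 1 and 3 follow from Theorem 4 and Corollary 13 by letting $q\to\infty$ in (9). For part 2, take $q$ to be a sufficiently large multiple of $(1+n^2\|M\|^2)/\varepsilon$, and apply Corollary 5 and Theorem 7. □
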